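# Sharp Support Recovery for a Partial Differential Equation from Noisy Data with Splines

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how to select the terms of a second-order evolution equation from one solution, observed in Gaussian noise on an $M\times N$ grid, with unknown initial and boundary data. Zhao, Mei and Huo showed that splines followed by the LASSO avoid false terms under mutual incoherence, when $M=N$ and the penalty is at least of order $N^{-57/140}\log N$. This leaves two questions: how small can the probability of a false term be, and which true terms can then be found?

We answer both with sharp constants. For every $\lambda$ with $(MN)^{-1/2}\ll\lambda\ll1$, we give a spline method of cost $O(MN)$ that selects a false term with probability at most $\exp\{-(1-o(1))MN\lambda^2/2\sigma^2\}$. This needs no incoherence or eigenvalue condition. We also determine the best exponent for missing a true term, and the method attains it. For a parabolic equation with linearly independent features, the recovery threshold for term $j$ is $|\beta_j|=\lambda\sqrt{(\mathbf I^{-1})_{jj}}$, where $\mathbf I$ is an explicit information matrix. For equations of other types, optimality is proved in a model that allows a forcing of size $o(\lambda)$.

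## 1 Introduction

The forward problem for a partial differential equation (PDE) is to compute a solution from the equation. We consider the inverse problem of finding the equation from a noisy solution. It can be viewed as variable selection in a regression whose response is the time derivative and whose covariates are built from spatial derivatives. None of these variables is observed.

The SAPDEMI method of Zhao et al. [2020] estimates them by cubic splines and applies the LASSO. Their main result, Theorem 3.1, assumes $M=N$, mutual incoherence, a minimal eigenvalue condition, and a solution that is $C^5$ in space and $C^4$ in time. It states that a penalty $\lambda\gtrsim N^{-57/140}\log N$ selects no false term with probability at least

$$P_\mu-4N\exp\{-(N^{16/105}-\|u\|_\infty)^2/2\sigma^2\},\tag{1}$$

where $P_\mu$ is a lower bound on the probability of incoherence.

There are two challenges in turning such a sufficient condition into an exact one. The first is that features such as $u_{xx}^2$ are nonlinear in the derivatives. Their estimates carry errors that integration by parts does not remove, and we must control these errors far into the tails. The second is that the initial and boundary data form an infinite-dimensional nuisance parameter. An optimal method must use all the information that this nuisance leaves, although many candidate equations are ill posed and cannot be solved forward.

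We meet the first challenge by combining three independent spline fits so that the leading nonlinear errors cancel. We meet the second with a duality: the optimally weighted weak residual of a candidate equation is, to first order, the distance to its set of solutions.

Our contributions are as follows.

1. We bound the probability of a false term with no condition on the features, for every $\lambda\to0$ with $MN\lambda^2\to\infty$. At the value of $\lambda$ used in (1), the exponent improves from order $N^{32/105}$ to order $N^{83/70}\log^2N$, and $P_\mu$ is replaced by $1$.
2. We find the exact trade-off between the exponents of false and missed terms. It holds at each solution separately and against all procedures, so it fixes the constant in the recovery threshold as well as its rate.
3. The method runs in linear time, allows any polynomial degree, and needs less smoothness than (1).

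The method differs from SAPDEMI, and our proofs do not use the results of Zhao et al. Section 1.1 states the problem, and Section 1.2 reviews earlier work.

### 1.1 Problem Formulation

Rescale the domain to $\Omega=(0,1)^2$. At the $n=MN$ points $z$ of a grid $\{x_0<\dots<x_{M-1}\}\times\{t_0<\dots<t_{N-1}\}$ we observe

$$Y_z=u(z)+\varepsilon_z,\qquad \varepsilon_z\overset{i.i.d.}{\sim}N(0,\sigma^2).$$

The features $\Theta_1,\dots,\Theta_K$ are fixed polynomials in three variables. Write $\Theta_k[u]=\Theta_k(u,u_x,u_{xx})$, and let $\Theta[u]$ be the row of these functions. The model is

$$u_t=\Theta[u]\beta^*\quad\text{in }\Omega,\qquad\beta^*\in\mathcal B.\tag{2}$$

Here $\mathcal B\subset\mathbb R^K$ is a known compact set, such as a cube or the sparse vectors in a cube. The target is the support $\mathcal S(\beta^*)=\{j:\beta_j^*\ne0\}$.

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_2$ for the inner product and norm of $L^2(\Omega)$, and $|\cdot|$ for the Euclidean norm. With $\rho$ the limiting density of the design, put $\|w\|_\rho^2=\int w^2\rho$ and $\|g\|_{1/\rho}^2=\int g^2/\rho$. The linearized features and the linearized equation are

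$$D_k[u]w=\sum_{i=0}^2(\partial_i\Theta_k)[u]\,\partial_x^iw,\qquad L_{u,\beta}=\partial_t-\sum_k\beta_kD_k[u],$$

where $\partial_i$ differentiates in the argument occupied by $\partial_x^iu$. A star on an operator denotes its formal adjoint.

### 1.2 Literature Review

The closest results concern the LASSO. The journal version of SAPDEMI [Zhao et al., 2024] allows $\lambda\gtrsim N^{-3/7+r}\log N$, with probability $P_\mu-O(Ne^{-N^r})$. He et al. [2022] use local polynomials and obtain signed support recovery for $\lambda\gtrsim N^{-2/7+r}\log N$. Both assume incoherence. Messenger and Bortz [2022] avoid it by using the weak form. They prove selection consistency and exponential concentration for features of the form $\partial^\alpha f(u)$, under a full-rank condition.

A second line of work estimates parameters in an equation of known form. Atchadé and Mukherjee [2026] reach the rate $n^{-1/2}$ by debiasing a neural network fit, so we do not claim that rate as new. Chen et al. [2025] prove efficiency in a semiparametric PDE model with known initial and boundary conditions. Magra et al. [2026] prove a Bernstein–von Mises theorem for a diffusivity coefficient. We know of no earlier exact threshold or error exponent for selecting the terms of (2).

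Several ingredients of our method are known.

- Weak residuals were used as moment conditions by Brunel et al. [2014] and weighted by their linearized covariance by Bortz et al. [2023], both for ordinary differential equations.
- Optimal weighting, and efficiency through many moments, go back to Hansen [1982] and Chamberlain [1987]. Otsu [2011] studies moderate deviations of moment estimators.
- Inverting a moment statistic to avoid identification assumptions follows Anderson and Rubin [1949] and Stock and Wright [2000].
- Our bias correction adapts the double cross-fitting of Newey and Robins [2018].

Section 2 presents the method, Section 3 the theory, and Section 4 two examples. The appendices contain the proofs.

## 2 Proposed Method

The method uses a threshold $\lambda$ and a slowly growing integer $m\ge3$. Fix a smoothness index $s\in(19/4,5)$ and an exponent $\kappa$ with $1/(2s-4)<\kappa<2/11$. Choose meshes $h\asymp\lambda^\kappa$ and $h_0\asymp\lambda^{2/9}$ whose reciprocals are integers.

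### 2.1 Estimate the Weak Form from the Sample Data

Split the data by spatial index. Sample 1 consists of the columns $x_i$ with $i\equiv1\pmod m$, sample 2 of those with $i\equiv2\pmod m$, and sample 0 of the rest. Their sizes satisfy $n_1\sim n_2\sim n/m$ and $n_0\sim n$.

On a rectangular cell $Q$, let $P_Q$ be the least squares polynomial of degree at most 4 in $x$ and at most 2 in $t$.

- For sample 0, partition $\Omega$ into cells of size $h_0\times h_0^2$, and put $\hat u_0=P_Q$ on $Q$.
- For samples $r=1,2$, use cells of size $h\times h^2$, and put $\hat u_r=\sum_QB_QP_Q$. Here $B_Q(x,t)=B((x-x_Q)/h)$ for $t$ in the time range of $Q$, and $B_Q=0$ otherwise. The function $B$ is the centred quintic cardinal B-spline, and $x_Q$ is the spatial centre of $Q$.

List as $\varphi_1,\varphi_2,\dots$ the tensor cubic B-splines with dyadic knots and support inside $\Omega$, from coarse to fine, scaled so that $\|\varphi_l\|_{C^2}=1$. Their span approximates every function of $C_c^\infty(\Omega)$ in $C^2$. With $\bar u=(\hat u_1+\hat u_2)/2$, define for $l\le m$ and $k\le K$

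$$\hat y_l=-\langle\partial_t\varphi_l,\hat u_0\rangle,\qquad \widehat X_{lk}=\langle\varphi_l,\Theta_k[\hat u_1]\rangle+\langle D_k[\bar u]^*\varphi_l,\hat u_0-\hat u_1\rangle.\tag{3}$$

The correction in (3) is linearized at $\bar u$. This cancels the term that is quadratic in the error of $\hat u_1$, and leaves a product of two independent errors.

### 2.2 Select the Terms of the PDE

Define the $m\times m$ matrix

$$\widehat W(\beta)_{ll'}=\int_\Omega(L_{\bar u,\beta}^*\varphi_l)(L_{\bar u,\beta}^*\varphi_{l'})/\rho+m^{-2}\mathbb 1\{l=l'\}.$$

Let $[\beta]=m^{-2}\lfloor m^2\beta\rfloor$, taken coordinatewise. The statistic and the selected set are

$$T(\beta)=\big\{(\hat y-\widehat X\beta)^\top\widehat W([\beta])^{-1}(\hat y-\widehat X\beta)\big\}^{1/2},\qquad \widehat{\mathcal S}=\Big\{j:\inf_{\beta\in\mathcal B,\ \beta_j=0}T(\beta)>\lambda\Big\}.\tag{4}$$

Thus a term is selected when the data reject all equations that omit it.

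### 2.3 Overview and Computational Cost

The method computes the three fits, forms (3), and evaluates (4). The fits take $O(n)$ operations. All integrands are piecewise polynomials, possibly divided by $\rho$, on $O(h_0^{-3})=O(n^{1/3})$ rectangles. We count each such integral as $O(1)$ operations, as it is for an equispaced grid.

If $\mathcal B$ is a finite union of boxes, the rounding in (4) reduces each infimum to $O(m^{2K})$ convex quadratic problems in $K$ variables. Since $m=O(\log n)$ below, the total cost for a fixed dictionary is $O(MN)$. No PDE is solved.

## 3 Recovery Theory

Section 3.1 lists the assumptions, and Section 3.2 states the results. Limits are as $n\to\infty$, with $\sigma$ and the dictionary fixed. Throughout,

$$\Lambda=\frac{n\lambda^2}{2\sigma^2}.$$

### 3.1 Model Assumptions

Let $\|\cdot\|_{(s)}$ be the norm of the parabolic Hölder space $H^{s,s/2}(\bar\Omega)$ [see Ladyzhenskaya et al., 1968]. Fix $R>0$ and a sequence $\eta=\eta_n\ge0$. Let $\mathcal P_n$ consist of the pairs $(u,\beta^*)$ with $\|u\|_{(s)}\le R$, $\beta^*\in\mathcal B$ and

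$$|\langle\varphi,u_t-\Theta[u]\beta^*\rangle|\le\eta\lambda\|\varphi\|_{C^2}\quad\text{for all }\varphi\in C_c^2(\Omega).$$

The main case is $\eta=0$, which is exactly model (2). A positive $\eta$ allows a small forcing.

A solution with five bounded $x$-derivatives has $\|u\|_{(s)}<\infty$. Indeed, (2) makes $\partial_x^iu$ Lipschitz in $t$ for $i\le3$, and interpolation makes $\partial_x^4u$ Hölder of order $1/2$ in $t$. The functions $u_t,u_{tx},u_{txx},u_{tt}$ are polynomials in these derivatives.

**(A1) Design.** The empirical distribution functions of the space and time points are uniformly within $O(\lambda^{1/4})$ and $O(\lambda^{1/2})$, respectively, of distribution functions with known continuous positive densities on $[0,1]$. The product of these densities is $\rho$.

**(A2) Tuning.** We have $\lambda\to0$, $\Lambda\to\infty$, $m\to\infty$, $m\le\log(1/\lambda)$, $m=o(\Lambda)$ and $m^2\eta\to0$.

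An equispaced grid with $N^{1/7}\le M\le N^3$ satisfies (A1), with $\rho=1$, for every $\lambda$ allowed by (A2). If $\eta\to0$, every sufficiently slow $m$ is admissible.

To describe weak terms, we let the true equation depend on $n$.

**(A3) Local sequence.** The true pairs $(u_n,\beta_n)\in\mathcal P_n$ satisfy $\beta_n\to\beta^\circ$ and $u_n\to u^\circ$ uniformly.

By compactness, the first four $x$-derivatives then converge uniformly too. Write $\Theta^\circ=\Theta[u^\circ]$ and $L=L_{u^\circ,\beta^\circ}$. We call the limit *parabolic* if the coefficient of $\partial_x^2$ in $L$ has no zero on $\bar\Omega$.

**(A4) Identifiability of term $j$.** For some $c>0$, all $n$, and all $\beta\in\mathcal B$ with $\beta_j=0$, we have $\|\Theta^\circ(\beta-\beta_n)\|_2\ge c|\beta-\beta_n|$.

For a fixed solution and equation, (A4) says only that $u$ solves no equation in $\mathcal B$ that omits term $j$. This is necessary for recovering that term.

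Define the *information norm* of $v\in\mathbb R^K$ by

$$\|v\|_I=\inf\{\|w\|_\rho:\ w\in L^2(\Omega),\ Lw=\Theta^\circ v\text{ in distributions}\}\in[0,\infty].\tag{5}$$

No initial or boundary condition is imposed on $w$. So $\|v\|_I$ is the smallest first-order change of the solution that is compatible with the change $v$ of the coefficients. The minimizer is linear in $v$. Hence $\|v\|_I^2=v^\top\mathbf Iv$ for a matrix $\mathbf I$ whenever (5) is finite for all $v$, as it is in the parabolic case (Lemma A.5). This matrix is positive definite if the functions $\Theta_k^\circ$ are linearly independent.

Finally, let $\mathcal V_j$ be the set of limit points of the sequences $(\beta_n'-\beta_n)/\lambda$ with $\beta'_n\in\mathcal B$ and $\beta'_{n,j}=0$. The *strength* of term $j$ is

$$\Delta_j=\inf_{v\in\mathcal V_j}\|v\|_I,\qquad\inf\emptyset=\infty.$$

A fixed nonzero coefficient has infinite strength.

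### 3.2 Main Theory

**Theorem 3.1.** Assume (A1) and (A2). Then

$$\sup_{(u,\beta^*)\in\mathcal P_n}\mathbb P\big(\widehat{\mathcal S}\not\subseteq\mathcal S(\beta^*)\big)\le e^{-(1-o(1))\Lambda}.\tag{6}$$

If (A3) and (A4) also hold, then

$$\limsup_{n\to\infty}\Lambda^{-1}\log\mathbb P(j\notin\widehat{\mathcal S})\le-(\Delta_j-1)_+^2.\tag{7}$$

*Proof.* See Appendix F. □

The event controlled by (6) is the one in (1). When $M=N$, the threshold may now be any $\lambda\to0$ with $N\lambda\to\infty$. For a fixed equation whose terms are identifiable, (6) and (7) give $\widehat{\mathcal S}=\mathcal S(\beta^*)$ with probability at least $1-e^{-(1-o(1))\Lambda}$.

The next theorem shows that the pair of exponents cannot be improved.

**Theorem 3.2.** Assume (A1)–(A3), that each $(u_n,\beta_n)$ solves (2) exactly, and that $\sup_n\|u_n\|_{(s)}<R$. There is a sequence $\eta_n^\circ\to0$, *equal to zero if the limit is parabolic*, with the following property. If $\eta_n\ge\eta_n^\circ$, then every selection rule $\widetilde{\mathcal S}$ that satisfies (6) also satisfies

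$$\limsup_{n\to\infty}\Lambda^{-1}\log\mathbb P(j\notin\widetilde{\mathcal S})\ge-(\Delta_j-1)_+^2.\tag{8}$$

If moreover $\Delta_j<1$, then $\limsup_n\mathbb P(j\notin\widetilde{\mathcal S})=1$.

*Proof.* See Appendix G. □

For parabolic equations, the two theorems match in the exact model (2). For other equations, they match once a forcing of size $o(\lambda)$ is allowed, which Theorem 3.1 tolerates. We have not proved (8) for nonparabolic equations with $\eta=0$ and $\lambda\to0$.

**Corollary 3.1.** In the setting of Theorem 3.2, let $\eta=0$, and let the limit be parabolic with linearly independent features. Let $\mathcal B$ be a cube with $\beta^\circ$ in its interior. Put $\alpha=e^{-\Lambda}$ and suppose that

$$|\beta_{n,j}|=(\gamma+o(1))\,\sigma\sqrt{\frac{2(\mathbf I^{-1})_{jj}\log(1/\alpha)}{MN}}.$$

The rule $\widehat{\mathcal S}$ selects a false term with probability at most $\alpha^{1-o(1)}$. If $\gamma>1$, it misses term $j$ with probability $\alpha^{(\gamma-1)^2+o(1)}$, and no rule satisfying (6) has a larger exponent. If $\gamma<1$, every such rule misses term $j$ with probability tending to one.

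*Proof.* Linear independence gives (A4). The minimum of $v^\top\mathbf Iv$ over $|v_j|=1$ is $1/(\mathbf I^{-1})_{jj}$, so $\Delta_j=\gamma$ along every subsequence. Apply both theorems along subsequences. □

The remaining range, where $\lambda$ is fixed, is simpler. A minimum distance rule is optimal there for equations of every type, although we do not claim that it is fast to compute.

**Proposition 3.1.** Fix $\lambda>0$, $\eta=0$ and $(u,\beta^*)\in\mathcal P_n$. Let the design distribution functions converge uniformly to the limits in (A1). Put

$$\Delta_j=\lambda^{-1}\inf\{\|u-u'\|_\rho:(u',\beta')\in\mathcal P_n,\ \beta_j'=0\}.$$

Then a rule not depending on $u$ satisfies (6) and (7), and every rule that satisfies (6) satisfies (8).

*Proof.* See Appendix G. □

We close with the estimation error. Part (a) covers incoherent features even when (A4) fails. It imposes incoherence on the true features, as He et al. [2022] do, and uses an estimator in the style of Candès and Tao [2007].

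**Theorem 3.3.** Assume (A1)–(A3).

(a) Suppose $\mathcal S(\beta_n)=S$ for all $n$. Let $G=\int\Theta^{\circ\top}\Theta^\circ\rho$ have $G_{SS}$ invertible and $\|G_{S^cS}G_{SS}^{-1}\|_\infty\le1-\mu$ for some $\mu>0$. Let $\hat\beta$ minimize $\|\beta\|_1$, to within $\lambda$, over $\{\beta\in\mathcal B:T(\beta)\le\lambda\}$. Then, for a constant $C$, we have $|\hat\beta-\beta_n|\le C\lambda$ with probability at least $1-e^{-(1-o(1))\Lambda}$.

(b) Suppose $\eta=0$, $\lambda=n^{-1/2}\log n$, and $\mathbf I$ is finite and positive definite. Let $\tilde\beta$ minimize $|\hat y-\widehat X\beta|$ over $\mathbb R^K$, and let $\check\beta$ be the least squares solution with weight $\widehat W(\tilde\beta)^{-1}$. Then $\sqrt n(\check\beta_j-\beta_{n,j})$ is within $o_P(1)$ of a centred Gaussian variable with variance at most $\sigma^2(\mathbf I^{-1})_{jj}+o(1)$.

*Proof.* See Appendix H. □

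In part (a), thresholding $\hat\beta$ at $m\lambda$ selects no false term and recovers the sign of every coefficient larger than $2m\lambda$. Here $m$ may grow arbitrarily slowly.

## 4 Examples

We work out two equations considered by Zhao et al. [2020], with $\rho=1$. Our results are asymptotic, and we report no simulations.

### 4.1 Transport Equation

Let $u_t=au_x$ and $u^\circ=f(x+at)$. The features are functions $\theta(\zeta)$ of $\zeta=x+at$. Let $\ell(\zeta)$ be the time that the characteristic $\zeta$ spends in $\Omega$. The solutions of $Lw=\Theta^\circ v$ are $w=t\,\theta(\zeta)v+c(\zeta)$. The smallest one has mean zero on each characteristic, so

$$\mathbf I=\frac1{12}\int\ell(\zeta)^3\,\theta(\zeta)^\top\theta(\zeta)\,d\zeta.$$

For $f(\zeta)=2\sin4\zeta$ the dictionary is singular, since $u_{xx}=-16u$. However, $u_x$ is the only monomial of degree at most two that involves $\cos4\zeta$. With that dictionary (A4) holds for $u_x$, and Theorem 3.1 gives exact recovery.

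### 4.2 Viscous Burgers' Equation

For $u_t=-\frac12uu_x+\nu u_{xx}$ with $\nu>0$, we have $Lw=w_t+\frac12(u^\circ w)_x-\nu w_{xx}$, which is parabolic. Here $\mathbf I$ is the Gram matrix of the minimum-norm solutions of $Lw_k=\Theta_k^\circ$. If the features are linearly independent, Corollary 3.1 gives the smallest detectable coefficient of an added term such as $u_{xx}^2$.

## A Some Preliminaries

Assume (A1) and (A2). In Lemmas A.1–A.3, $n$ is large, and all constants and $o(1)$ terms are deterministic and uniform over $\mathcal P_n$.

Write $e_r=\hat u_r-u=b_r+\xi_r$, where $b_r=\mathbb Ee_r$. Let $|w|_k$ be the largest supremum of $|\partial_x^iw|$, $i\le k$, over $3h\le x\le1-3h$. This strip contains the supports of $\varphi_1,\dots,\varphi_m$, which lie at distance at least $c/m$ from the boundary.

The first lemma describes the three fits.

**Lemma A.1.** For all $g\in L^2(\Omega)$,

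$$\|b_0\|_\infty\le Ch_0^s,\qquad\operatorname{Var}\langle g,\xi_0\rangle\le(1+o(1))\frac{\sigma^2}{n}\|g\|_{1/\rho}^2.$$

For $r=1,2$ and $k\le4$, we have $|b_r|_k\le Ch^{s-k}$ and $\operatorname{Var}\langle g,\xi_r\rangle\le Cm\|g\|_2^2/n$. For every $\tau>0$, the bounds $|\xi_r|_k\le C\tau h^{-3/2-k}$ hold outside an event of probability at most $Ch^{-3}e^{-n\tau^2/(Cm)}$.

The next lemma shows that (3) is linear in the noise up to an error much smaller than $\lambda$.

**Lemma A.2.** There are $\delta>0$ and an event $\mathcal E$ with $\mathbb P(\mathcal E^c)\le\exp(-\lambda^{-\delta}\Lambda)$ on which $|\bar u-u|_4\le\lambda^\delta$ and, for all $l\le m$ and $k\le K$,

$$\big|\hat y_l-\langle\varphi_l,u_t\rangle+\langle\partial_t\varphi_l,\xi_0\rangle\big|\le\lambda^{1+\delta},\qquad\big|\widehat X_{lk}-\langle\varphi_l,\Theta_k[u]\rangle-\langle D_k[u]^*\varphi_l,\xi_0\rangle\big|\le\lambda^{1+\delta}.$$

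For $c\in\mathbb R^m$ put $\varphi_c=\sum_lc_l\varphi_l$, and define

$$q_\beta(c)^2=\|L_{u,\beta}^*\varphi_c\|_{1/\rho}^2+m^{-2}|c|^2,\qquad\|v\|_{n,\beta}=\max_{c\ne0}\frac{\langle\varphi_c,\Theta[u]v\rangle}{q_\beta(c)}.$$

The following two lemmas compare $T$ with this quantity, and this quantity with the information norm.

**Lemma A.3.** There is a random variable $Z\ge0$ with $\mathbb P(Z>x\lambda)\le e^{-(x^2-o(1))\Lambda}$ for each fixed $x>0$, such that on $\mathcal E$, uniformly in $\beta\in\mathcal B$,

$$(1-o(1))\,T(\beta)-Z-o(\lambda)\le\|\beta-\beta^*\|_{n,\beta}\le(1+o(1))\,T(\beta)+Z+o(\lambda).$$

**Lemma A.4.** Assume (A3).

(a) Uniformly in $\beta\in\mathcal B$ and $v$, we have $\|\Theta^\circ v\|_2\le C\|v\|_{n,\beta}+o(1)|v|$.

(b) If $v_n\to v$ and $\beta_n'\to\beta^\circ$, then $\liminf\|v_n\|_{n,\beta_n'}\ge\|v\|_I$.

The last lemma realizes the information norm by exact solutions of the nonlinear equation.

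**Lemma A.5.** Assume (A3), with exact solutions and a parabolic limit. Then (5) is finite. Let $v_n\to v$ and $\epsilon>0$. For large $n$, there is an exact solution $u_n'$ of the equation with coefficients $\beta_n+\lambda v_n$ such that

$$\|u_n'-u_n\|_{(s)}=O(\lambda),\qquad\|u'_n-u_n\|_\rho\le(\|v\|_I+\epsilon)\lambda.$$

## B Proof of Lemma A.1

Condition (A1) forces $1/M=O(\lambda^{1/4})$. The spatial distribution function of each subsample is within $O(m/M)$ of that of the full grid. It is therefore within $o(h_0)$ of its limit. The temporal discrepancy is $o(h_0^2)$. Also $h\ge h_0$.

For a polynomial $p$ of bounded degree on an interval, integration by parts bounds the difference between its empirical and limiting integrals by $C\sup|p|$ times the discrepancy. Apply this in each variable to the monomials in rescaled cell coordinates. By equivalence of norms on polynomials,

$$\sum_{z\in Q\cap\text{sample }r}P(z)^2=(1+o(1))\,n_r\int_QP^2\rho,\tag{9}$$

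uniformly over cells and over the 15-dimensional fitting space. In particular, the fits exist.

*Bias.* Let $P_z$ be the Taylor polynomial of $u$ at $z=(x,t)$ formed from the derivatives $\partial_x^i\partial_t^{i'}u$ with $i+2i'\le4$. It lies in the fitting space, and

$$|u-P_z|(x',t')\le C(|x'-x|+|t'-t|^{1/2})^s.$$

Suppose $z$ lies in the support of $B_Q$. Then $\mathbb EP_Q-P_z$ is the least squares fit of a function of size $O(h^s)$ on $Q$. By (9) and equivalence of norms, its $k$-th $x$-derivative is $O(h^{s-k})$ on that support.

On the strip we have $\sum_QB_Q=1$, with boundedly many nonzero terms, and $|\partial_x^kB_Q|\le Ch^{-k}$. Differentiating $\mathbb E\hat u_r-P_z=\sum_QB_Q(\mathbb EP_Q-P_z)$ at $z$ gives the bound on $b_r$. The same argument without blending gives the bound on $b_0$.

*Noise.* Let $(p_{Q,i})_{i\le15}$ be an orthonormal basis for the sum in (9). Then $P_Q-\mathbb EP_Q=\sigma\sum_iZ_{Q,i}p_{Q,i}$, where the $Z_{Q,i}$ are independent standard normal variables. By (9) and the Cauchy–Schwarz inequality,

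$$\operatorname{Var}\langle g,\xi_0\rangle=\sigma^2\sum_Q\sup_P\frac{(\int_QgP)^2}{\sum_zP(z)^2}\le(1+o(1))\frac{\sigma^2}{n_0}\int g^2/\rho.$$

For $r=1,2$, (9) gives $|\partial_x^k(B_Qp_{Q,i})|\le C(n_rh^3)^{-1/2}h^{-k}$. The supports of the $B_Q$ have area $O(h^3)$ and bounded overlap, which yields the variance bound. The bound on $|\xi_r|_k$ holds when all $|Z_{Q,i}|\le\tau\sqrt{n_r}$. A union bound completes the proof. □

## C Proof of Lemma A.2

Put $\tau=\lambda^{1-\delta}$ and $\omega=h^{s-4}+\tau h^{-11/2}$. We have $11\kappa/2<1$, $\kappa(2s-4)>1$ and $2s/9>1$. So we can fix $\delta>0$ small enough that

$$\omega\le C\lambda^{3\delta},\qquad h^{2s-4}+h_0^s\le C\lambda^{1+2\delta}.\tag{10}$$

The claim for $\hat y_l$ follows from the bound on $b_0$. Outside the exceptional event of Lemma A.1,

$$|e_r|_4\le C\omega,\qquad|e_r|_2\le C\omega h^2\qquad(r=1,2).\tag{11}$$

This gives the claim for $\bar u$.

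Fix $\varphi=\varphi_l$ and $k$, and define the symmetric form

$$H(v,w)=\sum_{i,i'=0}^2\int\varphi\,(\partial_i\partial_{i'}\Theta_k)[u]\,\partial_x^iv\,\partial_x^{i'}w.$$

Integrating by parts in $x$ gives $H(v,w)=\langle g_v,w\rangle$, with $\|g_v\|_2\le C|v|_4$. By Taylor's formula and (11),

$$\begin{aligned}\langle\varphi,\Theta_k[\hat u_1]\rangle&=\langle\varphi,\Theta_k[u]\rangle+\langle\varphi,D_k[u]e_1\rangle+\tfrac12H(e_1,e_1)+O(h^6),\\ \langle\varphi,D_k[\bar u]e_1\rangle&=\langle\varphi,D_k[u]e_1\rangle+\tfrac12H(e_1+e_2,e_1)+O(h^6).\end{aligned}$$

Since $\hat u_0-\hat u_1=\xi_0+b_0-e_1$, the error to be bounded equals

$$\langle(D_k[\bar u]^*-D_k[u]^*)\varphi,\xi_0\rangle+\langle D_k[\bar u]^*\varphi,b_0\rangle-\tfrac12H(e_1,e_2)+O(h^6),$$

where

$$H(e_1,e_2)=\langle g_{e_1},\xi_2\rangle+\langle g_{b_2},\xi_1\rangle+H(b_1,b_2).$$

The term with $b_0$ is $O(h_0^s)$. The terms $H(b_1,b_2)$ and $O(h^6)$ are $O(h^{2s-4})$, because $s<5$.

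Each of the three remaining terms has the form $\langle g,\xi_r\rangle$, with $g$ independent of sample $r$. Conditionally on $g$, Lemma A.1 gives

$$\mathbb P\big(|\langle g,\xi_r\rangle|>\tau\|g\|_2\big)\le2e^{-n\tau^2/(Cm)}.$$

Let $\mathcal E$ be the event that (11) holds and none of these $3mK$ exceedances occurs. On $\mathcal E$, each such $g$ has $\|g\|_2\le C\omega$. By (10), the total error is at most $C\lambda^{1+2\delta}\le\lambda^{1+\delta}$. Finally,

$$\mathbb P(\mathcal E^c)\le C(h^{-3}+m)\exp\{-\lambda^{-2\delta}\Lambda/(Cm)\}\le\exp(-\lambda^{-\delta}\Lambda),$$

since $\Lambda\ge1$ and $m\le\log(1/\lambda)$. □

## D Proofs of Lemmas A.3 and A.4

*Proof of Lemma A.3.* Let $\mathcal G$ be the span of $\partial_t\varphi_l$ and $D_k[u]^*\varphi_l$ for $l\le m$ and $k\le K$. Put

$$Z=\sup_{g\in\mathcal G\setminus\{0\}}\langle g,\xi_0\rangle/\|g\|_{1/\rho}.$$

By Lemma A.1, $Z$ is the norm of a centred Gaussian vector of dimension at most $(K+1)m$, whose covariance is at most $(1+o(1))\sigma^2/n$ times the identity. Gaussian concentration gives

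$$\mathbb P\Big(Z>(1+o(1))\,\sigma n^{-1/2}\big(\sqrt{(K+1)m}+y\big)\Big)\le e^{-y^2/2}.$$

The stated tail bound follows from $m=o(\Lambda)$.

Let $\hat q_\beta(c)^2=c^\top\widehat W([\beta])c$. Then $T(\beta)=\max_{c\neq0}c^\top(\hat y-\widehat X\beta)/\hat q_\beta(c)$. On $\mathcal E$,

$$\|(L^*_{\bar u,[\beta]}-L^*_{u,\beta})\varphi_c\|_{1/\rho}\le C(\lambda^\delta+m^{-2})\sqrt m\,|c|=o(|c|/m).$$

Since $q_\beta(c)\ge|c|/m$, we get $\hat q_\beta=(1+o(1))q_\beta$ uniformly. Lemma A.2 also gives

$$c^\top(\hat y-\widehat X\beta)=\langle\varphi_c,\Theta[u](\beta^*-\beta)\rangle+\langle L_{u,\beta}^*\varphi_c,\xi_0\rangle+O\big((\lambda^\delta+\eta)\lambda\sqrt m\,|c|\big).$$

Divide by $q_\beta(c)$. The second term is then at most $Z$ in absolute value, because $L^*_{u,\beta}\varphi_c\in\mathcal G$. The third is $o(\lambda)$ by (A2). Maximizing over $c$ proves the lemma. □

*Proof of Lemma A.4.* (a) Taking $c$ to be a signed coordinate vector gives $|\langle\varphi_l,\Theta[u_n]v\rangle|\le C\|v\|_{n,\beta}$. The span of the $\Theta_k^\circ$ is finite-dimensional, and no nonzero element of it is orthogonal to every $\varphi_l$. Hence, for some fixed $m_0$,

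$$\|\Theta^\circ v\|_2\le C\max_{l\le m_0}|\langle\varphi_l,\Theta^\circ v\rangle|.$$

Now use $m\to\infty$ and $\Theta[u_n]\to\Theta^\circ$.

(b) Suppose the lower limit $\gamma$ is finite. Fix a finite combination $\varphi$ of the $\varphi_l$, and pass to the limit in the definition of $\|v_n\|_{n,\beta'_n}$. This gives

$$|\langle\varphi,\Theta^\circ v\rangle|\le\gamma\|L^*\varphi\|_{1/\rho}.$$

By density, the same holds for all $\varphi\in C_c^\infty(\Omega)$. So $L^*\varphi\mapsto\langle\varphi,\Theta^\circ v\rangle$ is a well-defined functional of norm at most $\gamma$. The Riesz theorem gives $w$ with $\|w\|_\rho\le\gamma$ and $\langle L^*\varphi,w\rangle=\langle\varphi,\Theta^\circ v\rangle$ for all such $\varphi$. Thus $\|v\|_I\le\gamma$. □

## E Proof of Lemma A.5

Reversing time if necessary, assume that the diffusion coefficient is positive. Let $\Sigma=(\mathbb R/4\mathbb Z)\times(0,1)$, and let $W_2^{2,1}$ be the space of $w$ with $w,w_x,w_{xx},w_t\in L^2$.

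We use two classical facts [Ladyzhenskaya et al., 1968, Chapter IV, §§5 and 9]. They concern the problem

$$w_t-a_2w_{xx}-a_1w_x-a_0w=f\ \text{ on }\Sigma,\qquad w(\cdot,0)=0,\qquad a_2\ge c>0.$$

- If $a_2$ is Hölder continuous and $a_0,a_1$ are bounded, each $f\in L^2$ has a unique solution in $W_2^{2,1}$, of norm at most $C\|f\|_2$.
- If the coefficients and $f$ have finite norm $\|\cdot\|_{(s-2)}$, then $\|w\|_{(s)}\le C\|f\|_{(s-2)}$.

The constants depend only on $c$ and the corresponding norms of the coefficients.

Higher-order reflection in $x$ and a cutoff extend functions from $\Omega$ to $\Sigma$, boundedly for both $\|\cdot\|_2$ and $\|\cdot\|_{(s-2)}$. Extend the coefficients of $L$ and of $L_n=L_{u_n,\beta_n}$ in this way, using the logarithm for the diffusion coefficient. For large $n$ we obtain right inverses $J_n$ of $L_n$ on $\Omega$ with

$$\|J_nf\|_{(s)}\le C\|f\|_{(s-2)},\qquad\|J_nf\|_2\le C\|f\|_2.\tag{12}$$

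The same construction for $L$ shows that (5) is finite. Let $w_0$ attain it.

*Step 1: smooth approximation.* We claim that $(w_0,\Theta^\circ v)$ lies in the $L^2\times L^2$ closure of $\{(w,Lw):w\in C^\infty(\bar\Omega)\}$. Suppose that $g,\psi\in L^2(\Omega)$ satisfy $\langle g,w\rangle=\langle\psi,Lw\rangle$ for all these $w$. It suffices to show $\langle g,w_0\rangle=\langle\psi,\Theta^\circ v\rangle$.

Extend $g$ and $\psi$ by zero to $\Sigma$. The operator $L^*$ has bounded coefficients because $s>4$. So there is $\chi\in W_2^{2,1}(\Sigma)$ with $L^*\chi=g$ and $\chi(\cdot,1)=0$. Integration by parts and density give

$$\int_\Sigma(\psi-\chi)Lw=\int\chi(x,0)w(x,0)\,dx\qquad\text{for all }w\in W_2^{2,1}(\Sigma).$$

As $w$ ranges over functions with $w(\cdot,0)=0$, the function $Lw$ ranges over $L^2(\Sigma)$. Hence $\psi=\chi$. Taking general $w$ then gives $\chi(\cdot,0)=0$.

It follows that the zero extension of $\psi$ belongs to $W_2^{2,1}(\mathbb R^2)$. Shrink its support towards the centre of $\Omega$ and mollify. This gives $\psi_i\in C_c^\infty(\Omega)$ with $\psi_i\to\psi$ and $L^*\psi_i\to g$ in $L^2$. Passing to the limit in $\langle L^*\psi_i,w_0\rangle=\langle\psi_i,\Theta^\circ v\rangle$ proves the claim.

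Given $\epsilon'>0$, we can therefore fix a smooth $w$ with $\|w\|_\rho\le\|v\|_I+\epsilon'$ and $\|Lw-\Theta^\circ v\|_2\le\epsilon'$.

*Step 2: nonlinear correction.* Since the features are polynomials,

$$\partial_t(u_n+\lambda p)-\Theta[u_n+\lambda p](\beta_n+\lambda v_n)=\lambda\big\{L_np-\Theta[u_n]v_n-\lambda F_n(p)\big\}.\tag{13}$$

Here $F_n$ is bounded and Lipschitz on bounded sets, from $\|\cdot\|_{(s)}$ to $\|\cdot\|_{(s-2)}$, uniformly in $n$. The right side of (13) vanishes for $p=w+y$ if

$$y=y_n+\lambda J_nF_n(w+y),\qquad y_n=J_n(\Theta[u_n]v_n-L_nw).$$

By (12), $\|y_n\|_{(s)}$ is bounded and $\|y_n\|_2\le C\epsilon'+o(1)$, with $C$ independent of $\epsilon'$. For large $n$, the map $y\mapsto y_n+\lambda J_nF_n(w+y)$ is a contraction of the unit $\|\cdot\|_{(s)}$-ball around $y_n$. Its fixed point satisfies $\|y-y_n\|_{(s)}=O(\lambda)$. Take $u_n'=u_n+\lambda(w+y)$, with $\epsilon'$ small enough. □

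## F Proof of Support Set Recovery

If $T(\beta^*)\le\lambda$, then (4) selects no $j$ with $\beta_j^*=0$. By Lemma A.3, for every $x<1$ and large $n$,

$$\{T(\beta^*)>\lambda\}\subseteq\mathcal E^c\cup\{Z>x\lambda\}.$$

Letting $x\uparrow1$ proves (6).

For (7), put $d_n=\inf\{\|\beta-\beta_n\|_{n,\beta}:\beta\in\mathcal B,\ \beta_j=0\}$. We first show that

$$\liminf d_n/\lambda\ge\Delta_j.\tag{14}$$

Suppose the lower limit $\gamma$ is finite. Along a subsequence, choose $\beta_n'\in\mathcal B$ with $\beta'_{n,j}=0$ such that $v_n=(\beta_n'-\beta_n)/\lambda$ satisfies $\|v_n\|_{n,\beta_n'}\to\gamma$. By (A4) and Lemma A.4(a),

$$c|v_n|\le C(\gamma+1)+o(1)|v_n|.$$

So $v_n$ is bounded and $\beta_n'\to\beta^\circ$. Any limit point $v$ of $v_n$ lies in $\mathcal V_j$. Lemma A.4(b) gives $\gamma\ge\|v\|_I\ge\Delta_j$, which is (14).

On $\mathcal E\cap\{j\notin\widehat{\mathcal S}\}$, Lemma A.3 gives $d_n\le(1+o(1))\lambda+Z$. By (14), this implies $Z>x\lambda$ for every fixed $0<x<\Delta_j-1$ and large $n$. Hence

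$$\mathbb P(j\notin\widehat{\mathcal S})\le e^{-(x^2-o(1))\Lambda}+e^{-\lambda^{-\delta}\Lambda}.$$

Letting $x\uparrow\Delta_j-1$ proves (7). The case $\Delta_j\le1$ is trivial. □

## G Proof of Optimality

Let $\|w\|_{\rm grid}^2=n^{-1}\sum_zw(z)^2$. The design converges weakly to $\rho$, so $\|w\|_{\rm grid}-\|w\|_\rho\to0$ uniformly on bounded subsets of $C^1(\bar\Omega)$.

*Proof of Theorem 3.2.* Assume $\Delta_j<\infty$, since otherwise there is nothing to prove. We construct, along a subsequence, pairs $(u_n',\beta_n')\in\mathcal P_n$ with

$$\beta'_{n,j}=0,\qquad\|u_n'-u_n\|_{\rm grid}\le(\Delta_j+o(1))\lambda.\tag{15}$$

Fix $\epsilon>0$. Choose $v\in\mathcal V_j$ with $\|v\|_I\le\Delta_j+\epsilon$, and a corresponding subsequence $\beta'_n=\beta_n+\lambda v_n$ with $v_n\to v$.

In the parabolic case, take $u'_n$ from Lemma A.5. In the general case, let $w_0$ attain (5), choose a smooth $w$ with $\|w-w_0\|_\rho\le\epsilon$, and put $u_n'=u_n+\lambda w$. By (13),

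$$|\langle\varphi,\partial_tu_n'-\Theta[u_n']\beta_n'\rangle|\le\lambda|\langle L^*\varphi,w-w_0\rangle|+o(\lambda)\|\varphi\|_\infty\le C\epsilon\lambda\|\varphi\|_{C^2}$$

for large $n$. In both cases, eventually $\|u_n'\|_{(s)}\le R$ and $\|u_n'-u_n\|_{\rm grid}\le(\Delta_j+3\epsilon)\lambda$.

Apply this with $\epsilon=1/i$ at increasing indices $n(i)$. In the general case put $\eta^\circ_{n(i)}=C/i$, and let $\eta_n^\circ=0$ at the other indices. Taking the maximum over $j$ gives one sequence for all terms. This proves (15).

By (6), the rule selects $j$ under $u_n'$ with probability at most $\Phi(-z_n)$, where $\Phi$ is the standard normal distribution function and $z_n=(1-o(1))\sqrt{2\Lambda}$. The Neyman–Pearson lemma for two Gaussian means gives

$$\mathbb P_{u_n}(j\notin\widetilde{\mathcal S})\ge\Phi\big(z_n-\sqrt n\,\|u_n'-u_n\|_{\rm grid}/\sigma\big)\ge\Phi\big((1-\Delta_j-o(1))\sqrt{2\Lambda}\big).\tag{16}$$

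Both conclusions follow, since $\log\Phi(-y)\sim-y^2/2$ as $y\to\infty$. □

*Proof of Proposition 3.1.* The lower bound is (16), applied to near-minimizers $u'$ in the definition of $\Delta_j$.

For the upper bound, let $\Pi$ average grid values over squares of side $1/\lceil n^{1/4}\rceil$. Select $j$ if

$$T_j=\inf\{\|\Pi(Y-u')\|_{\rm grid}:(u',\beta')\in\mathcal P_n,\ \beta_j'=0\}>\lambda.$$

If this set is empty, then $j$ is a true term and is always selected. Otherwise, since the class is bounded in $C^1$, we have $|T_j-\lambda\Delta_j|\le\|\Pi\varepsilon\|_{\rm grid}+o(1)$ uniformly. The projection $\Pi$ has rank $O(\sqrt n)=o(\Lambda)$, so $\|\Pi\varepsilon\|_{\rm grid}$ obeys the tail bound for $Z$ in Lemma A.3. This gives (7). It also gives (6), because $\Delta_j=0$ when $\beta^*_j=0$. □

## H Proof of the Estimation Error Bounds

(a) With the stated probability, $\mathcal E$ holds, $Z\le\lambda$ and $T(\beta_n)\le\lambda$. Put $v=\hat\beta-\beta_n$. Lemmas A.3 and A.4(a) give $\|\Theta^\circ v\|_2\le C\lambda+o(1)|v|$.

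Since $\beta_n$ is feasible, $\|v_{S^c}\|_1\le\|v_S\|_1+\lambda$. The identity $v_S=G_{SS}^{-1}(Gv)_S-G_{SS}^{-1}G_{SS^c}v_{S^c}$ and incoherence give

$$\|v_S\|_1\le C\|\Theta^\circ v\|_2+(1-\mu)\|v_{S^c}\|_1.$$

Combining these bounds gives $\|v\|_1\le C\lambda+o(1)|v|$, as required.

(b) Let $X_{lk}=\langle\varphi_l,\Theta_k[u_n]\rangle$, and define $W$ by $c^\top Wc=q_{\beta_n}(c)^2$. The limiting features are linearly independent, so the proof of Lemma A.4(a) bounds the singular values of $X$ from below. The eigenvalues of $W$ lie in $[m^{-2},Cm]$.

The event $\mathcal E\cap\{Z\le\lambda\}$ has probability tending to one. On it, Lemma A.2 shows that $\widehat X-X$ and $\hat y-\widehat X\beta_n$ have entries $O(\lambda)$. Hence $\tilde\beta-\beta_n=O(\sqrt m\,\lambda)$, and $\widehat W(\tilde\beta)-W$ has entries $O(\lambda^\delta)$. With $U_l=\langle L_{u_n,\beta_n}^*\varphi_l,\xi_0\rangle$, we obtain

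$$\check\beta-\beta_n=(X^\top W^{-1}X)^{-1}X^\top W^{-1}U+O(m^C\lambda^{1+\delta}).$$

The remainder is $o(n^{-1/2})$. By Lemma A.1, the first term is a centred Gaussian vector with covariance at most $(1+o(1))\sigma^2n^{-1}(X^\top W^{-1}X)^{-1}$.

The $j$-th diagonal entry of this inverse is $\max\{v_j^2:\|v\|_{n,\beta_n}\le1\}$. By Lemma A.4, the maximizers are bounded and their limit points satisfy $\|v\|_I\le1$. The upper limit of the entry is therefore at most $(\mathbf I^{-1})_{jj}$. □
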